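# The Optimal Size of Group Invariant / Equivariant Deep Networks Is the Square Root of the Volume of the Quotient Feature Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry is expected to make neural networks smaller. We determine by how much, for every permutation group $G\le S_n$. The number of parameters needed to approximate all $G$-invariant Lipschitz functions on $[0,1]^n$ is the square root of the covering number of the quotient feature space, up to a factor polynomial in $n$ and in the logarithm of the precision. The polynomial does not depend on $G$. The upper bound is attained by exactly invariant ReLU networks, and the lower bound holds for all ReLU networks. In the maximum norm, both bounds use the same covering number, and they also hold for equivariant networks. In orbit-normalized $\ell_p$ norms, the covering radii differ by a factor depending only on $p$. The proof decomposes an arbitrary permutation group into symmetries of nested sets and a small remainder. It follows that every quotient feature space has a nearly optimal cover whose pieces can be identified by repeated sorting.

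## 1 Introduction

Networks for sets, point clouds and graphs are designed to be invariant or equivariant under a group of permutations [Zaheer et al., 2017]. Sannai, Imaizumi and Kawano [2021] proposed to measure the benefit by the *quotient feature space* (QFS) $\Delta_G=[0,1]^n/G$, whose volume they define as a covering number. They pointed out that network size had not been connected to invariance. For $G=S_n$, they showed that invariant networks retain the approximation rate of ordinary networks.

The question left open is whether a smaller QFS gives a smaller network. There are two obstacles. First, a finite group does not change the exponent of an approximation rate. Its whole effect lies in factors depending on $n$, which an asymptotic analysis discards. Second, a small cover is not yet a small network. The network must find the piece of the cover containing its input, although computing the distance on $\Delta_G$ is an NP-hard matching problem already for graphs. It must also be continuous and exactly invariant.

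We answer the question for all permutation groups.

*(i) Size is the square root of volume.* Let $\mathcal N_\varepsilon(\Delta_G)$ be the covering number of the QFS.

**Theorem 1 (Informal Theorems 3–5).** *For every $G\le S_n$, the size of the ReLU networks needed to approximate all $G$-invariant $1$-Lipschitz functions to accuracy about $\varepsilon$ is*
$$\sqrt{\mathcal N_\varepsilon(\Delta_G)},$$
*up to a factor $\mathrm{poly}(n,\log(1/\varepsilon))$. This holds whether or not the networks must be exactly invariant.*

At high accuracy, the saving from invariance is therefore $\sqrt{|G|}$, up to the polynomial factor. At moderate accuracy it depends on the action, as Table 1 shows.

*(ii) Nested sets account for the saving.* Every permutation group contains a subgroup that treats the input as a tuple of sets of tuples of sets, and so on. Sorting and summarizing these sets gives a cover of $\Delta_G$. It has no more pieces than an optimal cover whose radius is smaller by a constant factor.

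| Input | Group | $\mathcal N_\varepsilon(\Delta_G)$ |
|---|---|---|
| Vector | trivial | $k^n$ |
| Set of $n$ scalars | $S_n$ | $\binom{n+k-1}{n}$ |
| $u$ points in dimension $D$ | $S_u$ | $\binom{u+k^D-1}{u}$ |
| $u$ sets of $v$ scalars | $S_v\wr S_u$ | $\binom{u+K-1}{u}$, where $K=\binom{v+k-1}{v}$ |
| Any, with $k\ge n^2$ | $G$ | between $k^n/\lvert G\rvert$ and $2k^n/\lvert G\rvert$ |

*Table 1: Volumes in the maximum norm, with $k=\lceil 1/(2\varepsilon)\rceil$. Up to a polynomial factor, the optimal network size is the square root of the last column.*

### 1.1 Related Work

Without symmetry, the optimal size for Lipschitz functions in fixed dimension is of order $\varepsilon^{-n/2}$ [Yarotsky, 2018]. The closest work on networks is Siegel et al. [2026]. They obtain the corresponding rates, through covering numbers, for Deep Sets, transformers, frame averaging and bi-Lipschitz invariant models. They suggest that realistic scales may require an analysis that keeps track of the constants. Tahmasebi and Jegelka [2023] and Sverdlov et al. [2026] relate the geometry of the quotient to sample complexity.

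The closest work in complexity theory is Babai, Beals and Takácsi-Nagy [1992]. They bound the circuit size of invariant Boolean functions polynomially in the number of orbits on $\{0,1\}^n$. The principle that a group with few orbits has a structure that makes orbits easy to recognize is theirs. Related structure theory appears in Babai and Pyber [1994] and, for infinite groups, in Falque and Thiéry [2020]. Section 6 gives a comparison.

### 1.2 Notation

We write $I=[0,1]^n$ and $[d]=\{1,\dots,d\}$. A *$k$-colouring* is an element $\chi\in\{0,\dots,k-1\}^n$, and its *centre* is $z(\chi)=(\chi+\frac12)/k\in I$. The commutator subgroup of $L$ is $L'$. For a set $S$, $G_S$ is its setwise stabilizer and $G_S^S$ is the group induced on $S$.

Circuits are Boolean with fan-in two, and integers are written in binary. The constants $c,C$ and the polynomials denoted by $\mathrm{poly}$ never depend on $n$ or $G$. In statements about $\ell_p$ norms they may depend on $p$. Full proofs are in the supplement.

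## 2 Definition and Problem Setting

### 2.1 Invariant / Equivariant Deep Neural Networks

A *network* is a composition of affine maps and coordinatewise ReLUs. Its *size* is the number of units, including inputs, plus the number of nonzero weights.

A group $G\le S_n$ acts on $I$ by permuting coordinates. Following Sannai et al. [2021], a network $F$ is *invariant* if $F(gx)=F(x)$ for all $g\in G$ and $x\in I$. It is *equivariant* if $F(gx)=gF(x)$.

### 2.2 Formulation of the Approximation Problem

We use the maximum norm and the *orbit-normalized $\ell_p$ norms*
$$\|x\|_{p,\omega}=\max_{O}\ \omega_O\Big(\frac1{|O|}\sum_{i\in O}|x_i|^p\Big)^{1/p},\qquad 1\le p<\infty .$$
Here $O$ ranges over the orbits of $G$ on $[n]$, and the weights $\omega_O\in(0,1]$ are arbitrary. For transitive $G$, taking $p=2$ and $\omega=1$ gives the Euclidean norm divided by $\sqrt n$.

Fix one of these norms. The QFS carries the distance $d_G(x,y)=\min_{g\in G}\|x-gy\|$. Its *volume* $\mathcal N_\varepsilon(\Delta_G)$ is the least number of closed $\varepsilon$-balls covering it.

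Let $\mathrm{Lip}^G$ be the class of invariant $1$-Lipschitz functions $I\to[0,1]$. Let $W(\varepsilon)$ be the least $W$ such that every $f\in\mathrm{Lip}^G$ is within uniform distance $\varepsilon$ of a network of size at most $W$. Define $W^G(\varepsilon)$ in the same way with invariant networks. Clearly $W(\varepsilon)\le W^G(\varepsilon)$.

## 3 Quotient Feature Spaces

### 3.1 Volume in the Maximum Norm

In the maximum norm the volume is a classical orbit count.

**Proposition 1.** *Let $k=\lceil1/(2\varepsilon)\rceil$. In the maximum norm, $\mathcal N_\varepsilon(\Delta_G)$ is the number of orbits of $G$ on $k$-colourings. Thus*
$$\mathcal N_\varepsilon(\Delta_G)=\frac1{|G|}\sum_{g\in G}k^{\mathrm{cyc}(g)},$$
*where $\mathrm{cyc}(g)$ is the number of cycles of $g$.*

### 3.2 Nested Sets in a General Finite Group

Let $L$ act on a set $B$. The wreath product $L\wr S_d$ acts on $B\times[d]$ by $(b,i)\mapsto(a_ib,\sigma i)$, with $a_i\in L$ and $\sigma\in S_d$. We call the sets $B\times\{i\}$ *blocks* and the $a_i$ *components*. Let $P(L,d)$ be the kernel of
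$$L\wr S_d\to L/L'\times\{\pm1\},\qquad (a_1,\dots,a_d;\sigma)\mapsto(a_1\cdots a_dL',\ \mathrm{sign}\,\sigma).\tag{1}$$

**Definition 1 (Cell).** A *cell* is a set $S$ with a permutation group $P_S$ and a *rank* $\nu(S)$, built as follows.

- A point is a cell, with trivial group and rank $1$.
- Let $B$ be a disjoint union of cells. Let $P_B$ be the direct product of their groups and $\beta=\nu(B)$ the sum of their ranks. Suppose
$$P_B\trianglelefteq L\le\mathrm{Sym}(B),\qquad |L:P_B|\le e^{13\beta},\qquad d\ge20\beta .$$
Then $S=B\times[d]$ is a cell, with $P_S=P(L,d)$ and $\nu(S)=2\beta^2$.

The rank does not depend on the number $d$ of blocks. Along a chain of nested cells, $\beta$ at least doubles at each step.

**Theorem 2 (Structure).** *For every $G\le S_n$, there is a partition of $[n]$ into cells such that $P=\prod_SP_S$ is a normal subgroup of $G$ and*
$$|G:P|\le e^{12\nu},\qquad \nu:=\sum_S\nu(S).$$
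*Moreover, $G$ permutes the cells at all depths and respects their partitions into blocks.*

For example, $S_n$ with $n\ge20$ has a single cell, with $P=A_n$ and $\nu=2$.

### 3.3 Computable Covers of the QFS

Fix the cells of Theorem 2. A *canonical form* is an invariant map $\kappa$ on colourings with $\kappa(\chi)\in G\chi$.

**Proposition 2.** *A canonical form for $k$-colourings is computed by a circuit of size $\mathrm{poly}(n,\log 2k)\,e^{C\nu}$.*

The next result gives an efficient cover and shows that it is nearly optimal.

**Proposition 3.** *Consider $\|\cdot\|_{p,\omega}$, and suppose that all $\omega_O\ge1/k$. There are an integer $M$ and a map $\psi$ on $k$-colourings, taking at most $M$ values and computed by a circuit of size $\mathrm{poly}(n,\log2k)$, such that:*

*(a) $\psi(\chi)=\psi(\chi')$ implies $d_G(z(\chi),z(\chi'))\le e^4/k$;*

*(b) $\mathcal N_{1/(C\theta k)}(\Delta_G)\ge\theta^{\nu}M$ for every $\theta\ge1$.*

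The factor $\theta^\nu$ in (b) pays for the factor $e^{C\nu}$ in Proposition 2. Canonization is expensive only when the volume is large.

## 4 Size Bound for Invariant DNNs

**Theorem 3 (Maximum norm).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for every $n$, every $G\le S_n$ and all $0<\delta\le\varepsilon\le\varepsilon_0$,*
$$W(\varepsilon)\ge c\sqrt{\mathcal N_\varepsilon(\Delta_G)},\qquad W^G(\varepsilon+\delta)\le\big(n\log(1/\delta)\big)^C\sqrt{\mathcal N_\varepsilon(\Delta_G)} .$$

The same volume appears in both bounds, and $\delta$ can be exponentially small at polynomial cost. No factor exponential in $n$ is hidden in the radius.

**Theorem 4 ($\ell_p$ norms).** *For $1\le p<\infty$ there are $c,C>0$ such that, for every $n$, every $G\le S_n$, all weights $\omega$ and all $0<\varepsilon\le1/2$,*
$$c\sqrt{\mathcal N_{2\varepsilon}(\Delta_G)}\le W(\varepsilon)\le W^G(\varepsilon)\le\big(n\log(2/\varepsilon)\big)^C\sqrt{\mathcal N_{c\varepsilon}(\Delta_G)} .$$

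Here the volume can be far smaller than the number of orbits on colourings. For point clouds of fixed dimension it stays bounded as the number of points grows. Canonization alone therefore does not give Theorem 4.

**Corollary 1 (The factor $\sqrt{|G|}$).** *If $k=\lceil1/(2\varepsilon)\rceil\ge n^2$, Theorem 3 holds with $k^{n/2}/\sqrt{|G|}$ in place of $\sqrt{\mathcal N_\varepsilon(\Delta_G)}$.*

**Remark 1 (Ordinary $\ell_p$ norms).** If $G$ has $J$ orbits and $\omega_O=(|O|/n)^{1/p}$, then
$$\|x\|_{p,\omega}\le n^{-1/p}\|x\|_p\le J^{1/p}\|x\|_{p,\omega}.$$
So Theorem 4 holds for the ordinary normalized $\ell_p$ norm, with constants depending only on $p$ and $J$. This includes graphs, and point clouds of fixed dimension.

Networks of this size can also be learned from data.

**Corollary 2 (Regression).** *In the setting of Theorem 4, let $(X,Y)$ have any distribution on $I\times[0,1]$ with $f=\mathbb E[Y\mid X=\cdot\,]\in\mathrm{Lip}^G$. From $m$ independent samples one can construct an invariant network $\hat F$, within the size bound of Theorem 4, such that*
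$$\mathbb E\big(\hat F(X)-f(X)\big)^2\le C\big(\varepsilon^2+\mathcal N_{c\varepsilon}(\Delta_G)/m\big).$$

*Proof sketch for Theorems 3 and 4.* We round the input to a colouring and apply $\kappa$. For Theorem 4 we then apply $\psi$. The result takes few values, and a table with $M$ entries can be stored in about $\sqrt M$ weights. Averaging over $n+1$ roundings gives a continuous piecewise linear function, which is exactly invariant. The lower bounds follow from VC dimension.

## 5 Size Bound for Equivariant DNNs

Consider equivariant maps $I\to[0,1]^n$ that are $1$-Lipschitz, with the maximum norm on both sides. Define $\widetilde W$ and $\widetilde W^G$ as before, the latter with equivariant networks.

**Theorem 5.** *Theorem 3 holds with $\widetilde W$ and $\widetilde W^G$ in place of $W$ and $W^G$.*

Transitivity is not assumed. The proof uses the representation of equivariant maps by stabilizer-invariant functions [Sannai et al., 2019]. Passing to a stabilizer multiplies the volume by at most $n$.

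## 6 Discussion and Comparison

### 6.1 The Cost of Exact Invariance

Group averaging costs a factor $|G|$. Canonical forms are in general discontinuous [Dym et al., 2024], and the algorithm of Babai [2019] takes quasipolynomial time. Our results show that, for the Lipschitz class, exact invariance costs only a polynomial factor for every group. They give no faster algorithm for graph isomorphism, because for graphs the volume itself is exponential.

### 6.2 Relation with Earlier Bounds

For Lipschitz functions, Theorem 3 extends the approximation theorem of Sannai et al. [2021] from $S_n$ to all groups, and makes its dependence on the group sharp. We do not use their generalization bound.

Compared with Siegel et al. [2026], our bounds are uniform over all permutation groups and all dimensions. Their results also cover continuous groups and specific architectures, which ours do not.

Compared with Babai et al. [1992], we obtain the optimal exponent, for continuous inputs. We also treat metrics in which very many orbits must be merged into one piece of the cover.

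### 6.3 Scope

As in Yarotsky [2018], the exponent $1/2$ uses weights of high precision. Our networks are invariant as functions, but their individual layers need not be equivariant. We do not treat higher smoothness. We also leave open whether the dependence on $J$ in Remark 1 can be removed.

## 7 Conclusion

For every permutation group, the volume of the quotient feature space determines the size of invariant and equivariant networks for Lipschitz functions. The link between the two is the nested set structure present in every permutation group.

## A Supplement

### A.1 Proof for Section 3.1

**Proof of Proposition 1.** Every point of $I$ is within $1/(2k)\le\varepsilon$ of the centre of a colouring. This gives the upper bound. If $k\ge2$, distinct orbits on the grid $\{0,\frac1{k-1},\dots,1\}^n$ are at distance at least $1/(k-1)>2\varepsilon$, so no ball contains two of them. The formula is Burnside's lemma. ∎

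### A.2 Proof for Section 3.2

We use the following facts.

**(F1)** A primitive group of degree $d$ not containing $A_d$ has order less than $4^d$ [Praeger and Saxl, 1980].

**(F2)** Consider a subgroup of a power of a nonabelian finite simple group that projects onto every factor. It is a direct product of full diagonal subgroups over a partition of the coordinates [Scott, 1980].

**(F3)** For $d\ge7$, the subgroups of index $d$ in $A_d$ are the $d$ point stabilizers.

**(F4)** If $\Phi$ is a nonabelian chief factor of $G$, then $G/C_G(\Phi)$ has a unique minimal normal subgroup, which is $G$-isomorphic to $\Phi$. We identify $\Phi$ with this subgroup. In particular, we identify nonabelian chief factors with equal centralizers.

Say that a normal subgroup *covers* $\Phi$ if it is not contained in $C_G(\Phi)$. Equivalently, its image contains $\Phi$. Then $\Phi$ appears exactly once in every chief series, at the smallest term covering it. If $X_1$ and $X_2$ cover $\Phi$, so does $X_1\cap X_2\ge[X_1,X_2]$.

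**(F5)** Let $d\ge7$, and let $A_d$ act on $B\times[d]$ with trivial components. Write $\langle a\rangle=(a,a^{-1},1,\dots,1)$. Suppose a group normalized by $A_d$ contains an element that fixes every block, is supported on at most four blocks, and has a component $a$. Then it contains $\langle a\rangle$.

To see this, take the commutator with a double transposition moving that block and three blocks outside the support. Then conjugate by $A_d$.

The $A_d$-conjugates of the elements $\langle a\rangle$, $a\in L$, generate $P(L,d)\cap L^d$. Indeed, the commutator of $(a,a^{-1},1,\dots)$ and $(b,1,b^{-1},\dots)$ is $([a,b],1,1,\dots)$, and the claim is clear modulo $(L')^d$. Hence $P(L,d)$ is perfect. In Definition 1 it follows that $P_B\le L'$ and $P_B^d\le P(L,d)$.

Steps 1 and 2 below refine the usual count along a chain of block systems; compare Duyan et al. [2018]. Step 3 uses the classical commutator argument of Bochert.

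**Proof of Theorem 2.** We maintain a partition of $[n]$ into cells with the following properties:

- $G$ permutes the cells and blocks at all depths;
- $P_S\le G$ is supported on $S$, and $gP_Sg^{-1}=P_{gS}$ for all $g\in G$;
- $|G_S^S:P_S|\le e^{\nu(S)}$.

We start with the partition into points. Write $P=\prod_SP_S$. We show that either $|G:P|\le e^{12\nu}$, or there is a strictly coarser partition with the same properties. This proves the theorem.

*Step 1: levels.* For each orbit $\mathcal O$ of $G$ on the current cells, choose a maximal chain of block systems $\Pi_0<\dots<\Pi_h=\{\mathcal O\}$, where $\Pi_0$ consists of single cells. Call their members *nodes*. A node of $\Pi_i$ has $d_i$ children in $\Pi_{i-1}$, and its stabilizer acts primitively on them.

Let $K_i$ be the kernel of $G$ on $\Pi_i$. Let $K_{-1}$ consist of the elements that agree with some element of $P$ on all points in the cells of $\mathcal O$. Then $|K_0:K_{-1}|\le e^{\nu(\mathcal O)}$, and the intersection of the groups $K_{-1}(\mathcal O)$ is $P$.

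Call level $i\ge1$ *large* if $d_i\ge7$ and $K_i$ induces at least $A_{d_i}$ on the children of a node. At any other level, $K_i$ induces a group of order at most $4^{d_i}$ on those children. This is immediate for $d_i\le6$. Otherwise it follows from (F1), since the induced group is normal in a primitive group.

At a large level, let $Q_i\le K_i/K_{i-1}$ consist of the elements that are even at every node. It has index at most $2^{|\Pi_i|}$. By (F2), it is a product of diagonal copies of $A_{d_i}$. These are permuted transitively by $G$, so $Q_i$ is a chief factor.

Since $\sum_{i\ge1}|\Pi_{i-1}|\le2\nu(\mathcal O)$, the product of the orders of the chief factors of $G/K_{-1}(\mathcal O)$ other than the $Q_i$ is at most
$$e^{\nu(\mathcal O)}\,16^{\nu(\mathcal O)}\le e^{4\nu(\mathcal O)}.\tag{2}$$

A nonabelian chief factor $\Phi$ of $G/P$ *occurs in* $\mathcal O$ if it is a chief factor of $G/K_{-1}(\mathcal O)$. By (F4), it occurs in at least one orbit. Call it *regular* if it is one of the $Q_i$ in every orbit where it occurs.

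Let $\Phi\cong A_d^u$ be regular. At each node of the corresponding levels, exactly one simple factor $s$ of $\Phi$ acts nontrivially on the children. By (F3), these children correspond, through their stabilizers, to the $d$ subgroups of index $d$ in $s$.

Take the union of all children with the same stabilizer, over all such nodes and orbits. This gives blocks $B_1,\dots,B_d$ for each $s$, with union $S$. The $u$ sets $S$ are disjoint and cover the orbits where $\Phi$ occurs. The group $G$ is transitive on these sets and on their blocks. Put $\beta=\nu(B_1)$, and call $\Phi$ *wide* if $d\ge20\beta$.

*Step 2: counting.* Let $Y\trianglelefteq G$ be supported on an invariant union $\Omega$ of cells. Suppose that $Y$ covers no wide factor. We claim
$$|YP:P|\le e^{12\nu(\Omega)}.\tag{3}$$

Intersect $YP$ successively with the groups $K_{-1}(\mathcal O)$ for $\mathcal O\subseteq\Omega$. This shows that the chief factors of $G$ between $P$ and $YP$ are, with multiplicity, among those of the groups $G/K_{-1}(\mathcal O)$ with $\mathcal O\subseteq\Omega$. A nonabelian factor covered by $Y$ occurs in no orbit outside $\Omega$. So, by (2), the abelian factors and the nonregular factors together contribute at most $e^{4\nu(\Omega)}$.

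Every remaining factor has $d<20\beta$, and hence
$$\log|\Phi|\le ud\log d\le\frac{\log(20\beta)}{\beta}\sum_{\mathcal O:\ \Phi\text{ occurs in }\mathcal O}\nu(\mathcal O).$$
If $\Phi$ occurs at level $i$, then $\beta\ge2^{i-1}$. The function $\log(20\beta)/\beta$ is decreasing for $\beta\ge1$, and $\sum_{j\ge0}2^{-j}\log(20\cdot2^j)<8$. This proves (3).

If there is no wide factor, (3) with $Y=G$ finishes the proof. Otherwise, let $X$ be minimal among the normal subgroups that cover some wide factor, and let $\Phi$ be such a factor. By (F4), every normal subgroup covering $\Phi$ contains $X$. Thus $X\le K_i$ at each level where $\Phi$ occurs, and $X\le K_{-1}(\mathcal O)$ in each orbit where it does not occur.

*Step 3: a copy of $A_d$.* Fix a simple factor $s$ of $\Phi$, with blocks $B_1,\dots,B_d$ and union $S$. Let $T\subseteq[d]$ have size $\beta+4$, and write $B_T=\bigcup_{i\in T}B_i$.

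Choose $U\le X$ minimal among the subgroups whose image in $G/C_G(\Phi)$ is $\mathrm{Alt}(T)\le s$. Every proper normal subgroup of $U$ has trivial image. So every nontrivial quotient of $U$ has order at least
$$(\beta+4)!/2>\max(\beta!,e^\beta).$$

The action of an element of $K_i$ on $\Pi_{i-1}$ is determined by its conjugation action on $Q_i$, because $A_d$ has trivial centralizer in $S_d$. Therefore $U$ fixes each block of $\Phi$ outside $B_T$.

Such a block contains at most $\beta$ cells, so $U$ fixes these cells. Each of these cells $S'$ has $|G_{S'}^{S'}:P_{S'}|\le e^\beta$, so $U$ acts on it through $P_{S'}$. The same holds in the orbits where $\Phi$ does not occur. Multiplying by elements of $P$, we conclude:

> Every even permutation of $T$ is induced by an element of $G$ supported on $B_T$.

For each $i\ge2$, choose such a set $T_i\ni1,i$ and an element $g_i$, supported on $B_{T_i}$, with $g_iB_1=B_i$. Suppose $T_i\cap T_j=\{1\}$. Let $\pi$ be the involution exchanging $b$ and $g_jb$ for all $b\in B_1$. Since $\pi$ agrees with $g_j$ on the support of $g_i$,
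$$g_ig_jg_i^{-1}g_j^{-1}=(g_i\pi g_i^{-1})\pi=\prod_{b\in B_1}(b\ \ g_ib\ \ g_jb).$$

Since $d\ge2\beta+7$, we can arrange that $T_2\cap T_3=\{1\}$, and that every other $T_i$ meets $T_2$ or $T_3$ only in $1$. The resulting 3-cycles $(1\ i\ j)$ generate $A_d$. Identify $B_i$ with $B:=B_1$ through $g_i$. Then $G$ contains $A_d$, acting on $S=B\times[d]$ with trivial components and fixing all other points.

*Step 4: the new cell.* Let $L=\{a\in\mathrm{Sym}(B):\langle a\rangle\in G\}$. By (F5), $L$ contains $P_B$. It is a group, because (F5) applies to the product $(a,a^{-1},1,\dots)(b,1,b^{-1},\dots)$. Hence $P(L,d)\le G$. Also $L\le G_B^B$, so $P_B\trianglelefteq L$.

Let $g\in G_S$ have components $a_i$ and block permutation $\sigma$. Composing with elements of $A_d$ shows that $a_i\in G_B^B$. Conjugating the $A_d$-conjugates of the elements $\langle a\rangle$ by $g$, and using (F5), shows that every $a_i$ normalizes $L$.

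Now conjugate the 3-cycle $(i\ j\ l)\in A_d$ by $g$, and multiply by the inverse of $(\sigma i\ \sigma j\ \sigma l)$. The result fixes every block, is supported on three blocks, and has a component $a_ja_i^{-1}$. So $a_ja_i^{-1}\in L$.

Thus $g$ acts on $S$ as an element of $L\wr S_d$ times a diagonal element $(a,\dots,a)$, where $a\in G_B^B$ normalizes $L$. It follows that $G_S$ normalizes $P(L,d)$, and
$$|G_S^S:P(L,d)|\le2\,|G_B^B:L'|\le2\,|G_B^B:P_B|\le2\,\beta!\,e^\beta\le e^{2\beta^2}.$$

*Step 5: the index of $P_B$ in $L$.* Let $Y\trianglelefteq G$ be the product of the $u$ conjugates of $P(L,d)\cap L^d$. Choose an element of $X$ taking $B_1,B_2$ to $B_3,B_4$. Its commutator with $\langle a\rangle$ lies in $X$, so (F5) gives $\langle a\rangle\in X$ for all $a\in L$. Hence $Y\le X$.

Moreover $Y\ne X$, because $Y$ fixes every block. By the minimality of $X$, the group $Y$ covers no wide factor. Then (3) gives
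$$|L:P_B|^{(d-1)u}\le|YP:P|\le e^{12ud\beta}.$$
Since $d\ge20$, we obtain $|L:P_B|\le e^{13\beta}$.

So $S$ is a cell. Replace the old cells inside the $G$-translates of $S$ by these translates, equipped with the conjugates of $P(L,d)$. This is the required coarser partition. ∎

### A.3 Proof for Section 3.3

**Proof of Proposition 2.** We construct a canonical form for $P_S$ by induction on the cell $S=B\times[d]$. The forms for the cells in $B$ give a form $\kappa_B$ for $P_B$.

Let the input have blocks $\chi_1,\dots,\chi_d$. Let $\gamma$ range over a transversal of $P_B$ in $L$, and compute
$$y_i=\min_\gamma\kappa_B(\gamma\chi_i),\qquad\Theta_i=\{\gamma L':\kappa_B(\gamma\chi_i)=y_i\},$$
using the lexicographic order. Then $y_i$ is a canonical form of $\chi_i$ under $L$. Since $P_B\le L'$, the set $\Theta_i$ is the image in $L/L'$ of $\{a\in L:a\chi_i=y_i\}$.

Let $y$ be the sorted list of the $y_i$. The elements of $L\wr S_d$ that take $\chi$ to $y$ have image
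$$\Theta=(\Theta_1\cdots\Theta_d)\times\Sigma$$
under (1). Here $\Sigma=\{\pm1\}$ if two of the $y_i$ coincide. Otherwise $\Sigma$ contains only the sign of the sorting permutation.

Both $y$ and $\Theta$ are $P_S$-invariant. Take the first element of $\Theta$ in a fixed order, let $w\in L\wr S_d$ be a fixed preimage of it, and output $w^{-1}y$. This output is $P_S$-invariant and lies in $P_S\chi$.

The construction uses at most $de^{13\beta}$ copies of $\kappa_B$ and $\mathrm{poly}(n,\log2k,e^\beta)$ further gates. Along a chain of nested cells, the values of $\beta$ sum to at most $\nu$. There are at most $2n$ cells in total. So the form for $P$ has size $\mathrm{poly}(n,\log2k)e^{C\nu}$.

Finally, minimize this form over a transversal of $P$ in $G$. This costs another factor $e^{12\nu}$. ∎

**Proof of Proposition 3.** We assign numbers $M_S$ and $r_S$ to each cell. For a point $i$ with weight $\omega_i$, set $M_S=\lceil\omega_ik\rceil\le2\omega_ik$ and $r_S=1$. For a disjoint union of cells, multiply the numbers $M_S$ and add the numbers $r_S$. For $S=B\times[d]$, set
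$$t=\max\Big(1,\Big\lfloor\frac d{4\beta M_B}\Big\rfloor\Big),\qquad q=\lfloor d/t\rfloor,$$
$$M_S=\Big\lfloor\Big(\frac{C_0\beta M_B}q\Big)^q\Big\rfloor,\qquad r_S=qr_B .$$
The constant $C_0=C_0(p)\ge54$ is chosen below. We have
$$4\beta\le q\le8\beta M_B,\tag{4}$$
and hence $r_S\ge\nu(S)$ by induction. Let $M$ and $r$ be the values for the whole set $[n]$.

*Step 1: the code.* Define norms recursively. On a point, $|x|=\omega_i|x_i|$. On a union of cells, take the maximum. On $S=B\times[d]$, put
$$|x|_S=\Big(d^{-1}\sum_i|x_i|_B^p\Big)^{1/p}.$$
Define $H_S=H_B\wr A_d\le P_S$, starting from trivial groups and taking direct products over unions. The norm $|\cdot|_S$ is $H_S$-invariant. By induction, it dominates the weighted normalized $\ell_p$ norm on every $H_S$-orbit. The norm on $[n]$ therefore dominates $\|\cdot\|_{p,\omega}$.

We construct a code on colourings of $S$ with at most $M_S$ values. Colourings with equal codes will be at distance at most $E_S$ modulo $H_S$. For a point, use $\lfloor\omega_i\chi_i\rfloor$, with $E_S=1$. For a union, concatenate the codes and take the largest error bound.

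For $S=B\times[d]$, compute the codes of the blocks and sort them. Record the sign of the sorting permutation. This ensures that the sorted lists of two inputs with the same record are matched by an even permutation. There are two cases.

*Case $d<8\beta M_B$.* Here $q=d$. Record the whole sorted list, so that $E_S=E_B$. The number of records is at most
$$2\binom{M_B+d-1}{d}\le(54\beta M_B/d)^d .$$

*Case $d\ge8\beta M_B$.* Join two block codes if they are attained by colourings that differ by $1$ in a single coordinate. This graph is connected, so a walk of length less than $2M_B$ visits every code. Label each code by the time of its first visit, and use these labels for sorting. Since $E_B\ge1$, two blocks with labels $v,v'$ are at distance at most
$$(1+2|v-v'|)E_B\tag{5}$$
modulo $H_B$. The labelling is a table with at most $M_B\le n$ entries.

We compress the sorted labels $v_1\ge\dots\ge v_d$ by dyadic rounding, in the spirit of Birman and Solomjak [1967]. Let $2M_B\le2^\ell<4M_B$ and $V(j)=d^{-1}\#\{i:v_i\ge j\}$. For each $0\le l<\ell$ and each positive multiple $j<2^\ell$ of $2^l$, record
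$$\lfloor R_lV(j)\rfloor,\qquad R_l=2^\ell\big\lceil(2^{l+2}\beta)^p\big\rceil .$$

Suppose two inputs have the same record. If $|v_i-v_i'|\ge2^l$, then $i/d$ lies between $V(j)$ and $V'(j)$ for one of these $j$. This happens for a fraction at most $2^{\ell-l}/R_l$ of the indices. Hence
$$\frac1d\sum_i|v_i-v_i'|^p\le\sum_{l\ge0}2^{(l+1)p}\,2^{-l}(2^{l+2}\beta)^{-p}\le\beta^{-p}.$$
By (5) and Minkowski's inequality, we may take $E_S=(1+2/\beta)E_B$.

At level $l$, the record is a monotone sequence of fewer than $u=2^{\ell-l}$ integers in $[0,R_l]$. There are at most $\binom{R_l+u}{u}\le(2eR_l/u)^u$ such sequences. The logarithm of the number of records is therefore at most
$$\log2+C\sum_l2^{\ell-l}(l+1+\log\beta)\le C\beta M_B\le Cq,$$
since $q\ge4\beta M_B$ in this case. By (4), there are at most $M_S$ records if $C_0$ is large enough.

Along a chain of nested cells, $\prod(1+2/\beta)\le e^4$. Dividing by $k$ proves (a). The code of a cell $S$ has $O(|S|\log(2nk))$ bits. Each cell needs only sorting, counting, integer arithmetic and a table with at most $n$ entries. Thus $\psi$ has polynomial circuit size.

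*Step 2: the lower bound.* For a point $i\in S$, let $\tau_i^S$ be the product of the numbers $1/t$ over the composite cells $S'$ with $i\in S'\subseteq S$. Put
$$D_S(x,y)=\sum_{i\in S}\tau_i^S\omega_i|x_i-y_i|,$$
and add these distances over unions of cells.

Fix $\lambda>0$. We define probability measures $\mu_S$ on $[0,1]^S$ and estimate
$$Z_S=\sup_y\int\max_{g\in P_S}e^{-\lambda D_S(x,gy)}\,d\mu_S(x).$$
For a point, take Lebesgue measure. Then $M_SZ_S\le\xi:=4k/\lambda$. For a union, take the product measure, so that $Z$ is multiplicative.

For $S=B\times[d]$, draw $x^1,\dots,x^q$ independently from $\mu_B$. Place each of them in $t$ blocks, and set the remaining blocks to zero. Let $\varphi(x,y)=\max_{a\in L}e^{-\lambda D_B(x,ay)}$. Splitting $L$ into cosets of $P_B$ gives
$$\int\varphi(x,y)\,d\mu_B(x)\le e^{13\beta}Z_B .$$

Any $g\in P_S$ matches the $t$ copies of $x^j$ with $t$ distinct blocks of $y$. The inequality of arithmetic and geometric means gives
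$$e^{-\lambda D_S(x,gy)}\le\prod_{j=1}^q\Big(\frac1t\sum_{i=1}^d\varphi(x^j,y_i)\Big).$$
Since $d/t\le2q$, it follows that $Z_S\le(2qe^{13\beta}Z_B)^q$. Thus, for a constant $A=A(p)$,
$$M_SZ_S\le\big(e^{A\beta}M_BZ_B\big)^q.\tag{6}$$

The losses in (6) do not accumulate with depth. We claim
$$M_SZ_S\le\xi^{r_S}\exp\big(2A(r_S-\nu(S))\big).\tag{7}$$
This holds for points and is preserved by unions. If it holds for $B$, then (6) is at most $\xi^{r_S}\exp(2Ar_S-Aq\beta)$. By (4), $q\beta\ge4\beta^2=2\nu(S)$, which proves (7).

Let $\tau_i$, $D$ and $\mu$ be the objects for the whole set $[n]$. The numbers $\tau_i$ are constant on $G$-orbits, because $G$ permutes the cells at all depths. Since $d/t\le q(1+1/(4\beta))$ and $\beta$ doubles along chains, $\sum_i\tau_i\le2r$. Therefore
$$D(x,y)\le2r\|x-y\|_{p,\omega}.$$

By Markov's inequality, Theorem 2 and (7), every $d_G$-ball of radius $1/\lambda$ has $\mu$-measure at most
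$$e^{2r}\,|G:P|\prod_SZ_S\le\big(e^{14+2A}\xi\big)^r/M .$$
Take $\lambda=4e^{14+2A}\theta k$. Any cover then needs at least $\theta^rM\ge\theta^\nu M$ balls, which proves (b). ∎

### A.4 Proof for Section 4

Write $\mathrm{clip}(x)=\min(1,\max(0,x))$. Maxima, minima and sorting are computed by networks of polynomial size. A circuit with $s$ gates and inputs is simulated on Boolean inputs by a network of size $O(s^2)$.

The first lemma is the known bit extraction method [Bartlett et al., 1998; Yarotsky, 2018; Vardi et al., 2022].

**Lemma 1.** *Given $M$ distinct strings of $b$ bits, each with a $b$-bit label in $[0,1]$, some network of size $\mathrm{poly}(b)\sqrt M$ maps each string to its label.*

*Proof.* Read the strings as integer keys. Split them into at most $\lceil\sqrt M\rceil$ groups of at most $\lceil\sqrt M\rceil$ consecutive keys. Encode the keys and labels of each group in one integer, padding with zeros. A piecewise linear function with $O(\sqrt M)$ breakpoints maps each key to the integer of its group.

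The leading bit of an integer $0\le u<2^{l+1}$ is $\mathrm{clip}(u-2^l+1)$. So the entries can be read one at a time, in constant width and depth $O(b\sqrt M)$. For each entry, add $\mathrm{ReLU}(\text{label}-|\text{key}-\text{input}|)$ to the output. ∎

The second lemma is a form of the extension of Lovász [1983].

**Lemma 2.** *For $0<\eta\le1/4$, there are maps $\chi_t$, $t\in[0,1)$, from $I$ to $k$-colourings that commute with all coordinate permutations and satisfy*
$$\|x-z(\chi_t(x))\|_\infty\le(\tfrac12+\eta)/k .$$
*If a network of size $s$ computes a function $h$ from the bits of a colouring, then*
$$F(x)=\int_0^1h(\chi_t(x))\,dt$$
*is computed on $I$ by a network of size $\mathrm{poly}(n,\log2k)\,s$.*

*Proof.* Let $y_i$ be the nearest point to $kx_i-\frac12$ in $[0,k-1]$, and put
$$\pi_i=\mathrm{clip}\Big(\frac12+\frac{\mathrm{dist}(y_i,2\mathbb Z)-1/2}{2\eta}\Big).$$
The distance to $2\mathbb Z$ is computed by composing $O(\log2k)$ reflections.

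Let $b_i(t)=\mathbf 1\{\pi_i>t\}$. There is a unique integer of parity $b_i(t)$ at distance less than $\frac12+\eta$ from $y_i$. It lies in $[0,k-1]$, and we call it $\chi_t(x)_i$. The stated properties of $\chi_t$ follow.

Sort the values as $1=\pi_{(0)}\ge\pi_{(1)}\ge\dots\ge\pi_{(n)}\ge\pi_{(n+1)}=0$. On the interval $[\pi_{(j+1)},\pi_{(j)})$, of length $w_j$, the colouring and the parities are constant. Denote them by $\chi^j$ and $b_{ij}$. A network computes
$$w_jb_{ij}=\min\big(w_j,\mathrm{ReLU}(\pi_i-\pi_{(j+1)})\big).$$

If parity $b$ is used in coordinate $i$, then $u=y_i-b+\frac34$ lies between the even integer $\chi_i-b$ and that integer plus $\frac32$. The bits of this even integer are obtained, from the highest down to $l=1$, by computing $\mathrm{clip}(2(u-2^l)+1)$ and subtracting $2^l$ times the result from $u$.

Run this extraction for both $b=0$ and $b=1$. For a given bit position, call the outputs $\alpha_0,\alpha_1\in[0,1]$. Then $w_j$ times that bit of $\chi_i^j$ equals
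$$\min(w_jb_{ij},\alpha_1)+\min(w_j-w_jb_{ij},\alpha_0).$$
So a network computes all bits of $\chi^j$ multiplied by $w_j$. These values vanish when $w_j=0$.

Feed them into a copy of the network for $h$ in which every bias is multiplied by $w_j$. Since ReLU is positively homogeneous, the output is $w_jh(\chi^j)$. Summing over $j=0,\dots,n$ gives $F$. ∎

**Lemma 3.** *If $\Delta_G$ contains $N$ points at pairwise distances greater than $2\varepsilon$, where $\varepsilon\le1/2$, then $W(\varepsilon)\ge c\sqrt N$.*

*Proof.* We may assume $N\ge2$. For a nonempty subset $T$ of the points, the function $d_G(\cdot,T)$ belongs to $\mathrm{Lip}^G$. An $\varepsilon$-approximant is at most $\varepsilon$ on $T$ and exceeds $\varepsilon$ on the other points. Thresholded networks of size at most $W=W(\varepsilon)$ therefore realize at least $2^N-1$ patterns.

There are $e^{O(W\log W)}$ architectures of this size. A class with $W$ real parameters, evaluated by $O(W)$ arithmetic operations and comparisons, has VC dimension $O(W^2)$ [Goldberg and Jerrum, 1995]. Sauer's lemma now gives $N=O(W^2)$. ∎

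**Proof of Theorem 3.** The lower bound follows from Lemma 3 and the grid in the proof of Proposition 1.

For the upper bound, put $k=\lceil1/(2\varepsilon)\rceil$ and $N=\mathcal N_\varepsilon(\Delta_G)$. Apply Proposition 3(b) with $p=1$, unit weights and a single colour. The maximum norm dominates $\|\cdot\|_{1,1}$, so $N\ge(c/\varepsilon)^\nu$. If $\varepsilon_0$ is small enough, the network simulating the circuit of Proposition 2 thus has size at most $\mathrm{poly}(n,\log2k)\sqrt N$.

Given $f\in\mathrm{Lip}^G$, let $h(\chi)$ be $f(z(\chi))$ rounded to within $\delta/2$. It depends only on $\kappa(\chi)$, which takes $N$ values by Proposition 1. By Lemma 1, $h$ is computed in size $\mathrm{poly}(n,\log(1/\delta))\sqrt N$.

Apply Lemma 2 with $\eta=\delta/2$. The resulting network is invariant, because $h$ is invariant and $\chi_t$ commutes with $G$. Its error is at most $(1+\delta)/(2k)+\delta/2\le\varepsilon+\delta$. ∎

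**Proof of Theorem 4.** A maximal set with pairwise distances greater than $2\varepsilon$ is a $2\varepsilon$-cover. Lemma 3 therefore gives the lower bound.

For the upper bound, put $k=\lceil60/\varepsilon\rceil$. Set the coordinates in all orbits with $\omega_O<1/k$ to zero. This changes $f$ by at most $1/k$. We may then work with the group induced on the remaining coordinates, since projection onto them does not increase covering numbers. If none remain, a constant network suffices.

The map $\psi\circ\kappa$ is invariant and takes at most $M$ values. Let $h(\chi)$ be the value of $f$ at the centre of one fixed colouring with code $\psi(\kappa(\chi))$, rounded to within $1/k$. By Propositions 2 and 3 and Lemma 1, $h$ is computed in size
$$\mathrm{poly}(n,\log2k)\big(e^{C\nu}+\sqrt M\big).$$
Proposition 3(b), with a sufficiently large constant $\theta$, bounds both terms by $\sqrt{\mathcal N_{c\varepsilon}(\Delta_G)}$.

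Take $\eta=1/4$ in Lemma 2. By Proposition 3(a),
$$|f(x)-h(\chi_t(x))|\le(e^4+3)/k\le\varepsilon\qquad\text{for all }x\text{ and }t.\tag{8}$$
The network of Lemma 2 is the required invariant approximant. ∎

**Proof of Corollary 1.** For $k\ge n^2$,
$$1\le\sum_{g\in G}k^{\mathrm{cyc}(g)-n}\le\sum_{g\in S_n}k^{\mathrm{cyc}(g)-n}=\prod_{i=0}^{n-1}(1+i/k)<2 .$$
Now use Proposition 1. ∎

**Proof of Corollary 2.** Use the maps from the proof of Theorem 4. Let $T$ be uniform on $[0,1)$ and independent of $(X,Y)$, and put $Z=\psi(\kappa(\chi_T(X)))$. By (8), $|\mathbb E[Y\mid Z]-f(X)|\le2\varepsilon$.

Generate such a code independently for each sample. Let $m_z$ be the number of samples with code $z$. Let $\hat h(z)$ be their mean label, or zero if $m_z=0$. Conditionally on $m_z$, its mean squared error for $\mathbb E[Y\mid Z=z]$ is at most $2/(m_z+1)$. Since $m_z$ is binomial,
$$\Pr(Z=z)\,\mathbb E\frac1{m_z+1}\le\frac1{m+1}.$$
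Hence $\mathbb E(\hat h(Z)-f(X))^2\le C(\varepsilon^2+M/m)$.

Round $\hat h$ to within $\varepsilon$, and construct $\hat F$ by Lemmas 1 and 2. Jensen's inequality in $T$, together with $M\le\mathcal N_{c\varepsilon}(\Delta_G)$, gives the claim. ∎

### A.5 Proof for Section 5

**Proof of Theorem 5.** For the lower bound, apply Theorem 3 to one coordinate of the maps $(f,\dots,f)$ with $f\in\mathrm{Lip}^G$.

For the upper bound, let $f=(f_1,\dots,f_n)$ be equivariant and $1$-Lipschitz. Choose one coordinate $i$ in each orbit, with stabilizer $G_i$. Then $f_i\in\mathrm{Lip}^{G_i}$. Each $G$-orbit of colourings splits into at most $|G:G_i|\le n$ orbits of $G_i$. By Proposition 1,
$$\mathcal N_\varepsilon(\Delta_{G_i})\le n\,\mathcal N_\varepsilon(\Delta_G).$$

Let $F_i$ be the $G_i$-invariant approximant of $f_i$ from Theorem 3, and put $F_{gi}(x)=F_i(g^{-1}x)$ for $g\in G$. This is well defined because $F_i$ is $G_i$-invariant. The map $F=(F_1,\dots,F_n)$ is equivariant and has error at most $\varepsilon+\delta$. Running its coordinates in parallel multiplies the size by at most a polynomial in $n$. ∎
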